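# Approximating Real-Time Recurrent Learning at Optimal Cost by Weighted Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Kronecker Factored Real-Time Recurrent Learning (KF-RTRL) estimates the gradients of a recurrent network with $n$ units online and without bias. For a restricted class of contracting networks, it has mean variance $O(n^{-1})$ per entry and takes $O(n^3)$ time per step. We introduce Weighted Sampling RTRL (WS-RTRL), an unbiased algorithm for every differentiable recurrent network. On dense contracting networks, its variance is exponentially small in $n$ at the cost of KF-RTRL. With other settings, it reaches any inverse polynomial variance in $O(n^2\log n)$ worst-case time. We also prove a variance bound that assumes no contraction. It applies to gated networks on which the variance of KF-RTRL grows linearly in time. Finally, we prove matching lower bounds. Among unbiased algorithms that access the recurrent Jacobians through matrix-vector products, WS-RTRL needs the fewest products per step, up to a constant factor, for every width, contraction rate and target variance, until exact RTRL takes over at $n$ products.

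## 1 Introduction

Training a recurrent neural network (RNN) on a stream requires a gradient after every input. Truncated backpropagation through time (TBPTT) [3] is cheap, but it ignores all dependencies beyond its horizon. Real-Time Recurrent Learning (RTRL) [2] is exact, but a dense network with $n$ units needs $O(n^4)$ time per step.

Unbiased approximations lie between the two. Unbiased Online Recurrent Optimization (UORO) [5] takes $O(n^2)$ time and is very noisy. Mujika, Meier and Steger [1] reduced the variance by a factor $n$ with KF-RTRL. Their theorem costs a factor $n$ in time, needs a Kronecker structure in the network, and assumes that every step contracts by a factor $1-\epsilon$. The last assumption excludes any unit that holds its value.

We relax all three restrictions and determine how much computation a given variance requires. Our algorithm backpropagates exactly through $b$ steps. It represents the earlier past by a weighted sample of $k+1$ rank-one terms. Our contributions are as follows.

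- For every architecture, we bound the total variance by $4(n/k)C^2(1-\epsilon)^{2b}/\epsilon^2$, where $C$ bounds the one-step parameter Jacobian. A step costs $O(k+b)$ Jacobian products.
- We prove a second variance bound that holds for every sequence of Jacobians. It covers closed gates and power-law memory.
- We show that the first bound gives the optimal trade-off between products and variance, and that the factor $n/k$ in the second is necessary.
- We show that neither KF-RTRL nor its optimal Kronecker-sum refinement [6] attains the first bound, and that KF-RTRL does not attain the second.

The paper is theoretical and reports no experiments.

## 2 Related Work

NoBackTrack [4], UORO [5] and KF-RTRL [1] merge old and new contributions to the gradient with random signs. Cooijmans and Martens [7] analyze this noise and point out the limits of greedily rescaling the merged sum. Marschall et al. [8] survey these methods.

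The closest improvement of KF-RTRL is the algorithm OK of Benzing et al. [6]. It stores $r$ Kronecker products in $O(rn^2)$ memory and takes $O(rn^3)$ time. Each of its compression steps has minimum variance within this format. The same paper proposes a cheaper triple-product format with a heuristic mixing rule. Our lower bound places no restriction on the format.

Combining exact backpropagation with a forward method is an established idea. Schmidhuber [9] does this for exact RTRL, and memory-$T$ UORO [5, Section 3.4] does it blockwise for UORO. Our window is a sliding version of this idea. It is the source of the factor $(1-\epsilon)^{2b}$, and it could be attached to earlier estimators too. What we add is the estimator of the older past, its analysis without contraction, and the proof that the combination is optimal.

Randomized truncation [10, 11] is also unbiased, but it controls only the expected cost. Theorem 2 covers this setting as well. Sampling paths of a computational graph appears in [12], and uniform reservoir sampling of past segments appears in [13].

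Our rule for discarding a term is the step of Chao [14], in the form given by Cohen et al. [15] under the name VarOpt. A closely related rule is used in particle filters [16]. Its negative correlation properties are known [15], and versions with prescribed time decay have been studied [17]. Here each weight evolves in its own unpredictable way, so the thresholds are random and need a different analysis.

The lower bound uses the standard description of a Haar matrix conditioned on adaptive products; see [18], and [19] for a use in query complexity.

## 3 Real-Time Recurrent Learning and KF-RTRL

An RNN computes $h_t=f(x_t,h_{t-1},\theta)$, where $h_t\in\mathbb R^n$, $x_t\in\mathbb R^d$, $\theta\in\mathbb R^p$, and $h_0$ is fixed. Put
$$H_t=\frac{\partial h_t}{\partial h_{t-1}},\qquad F_t=\frac{\partial h_t}{\partial\theta},\qquad G_t=\frac{dh_t}{d\theta}.$$
RTRL evaluates $G_t=H_tG_{t-1}+F_t$, starting from $G_0=0$. The gradient of the loss $L_t$ is $g_tG_t$, with the row vector $g_t=\partial L_t/\partial h_t$. As in the analysis of [1], the Jacobians form a fixed sequence, and expectations refer to the algorithm's randomness.

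We write $\|\cdot\|$ for the Frobenius norm, $\sigma(\cdot)$ for the spectral norm, and $\mathrm{Var}[A]=\mathbb E\|A-\mathbb EA\|^2$. The *mean variance* is $\mathrm{Var}[A]$ divided by the number of entries of $A$. A *product* is a multiplication of some $H_s$ or $F_s$ with a vector. Given $(x_s,h_{s-1})$, automatic differentiation computes a product at a constant multiple of the cost of $f$.

We call a network *$(\epsilon,C)$-contracting*, for $0<\epsilon<1$, if $\sigma(H_t)\le1-\epsilon$ and $\|F_t\|\le C$ for all $t$. We call it *dense* if $d=O(n)$, $p=\Theta(n^2)$, $C=O(n)$, and a product takes $O(n^2)$ time. The networks considered in [1] are dense.

KF-RTRL requires $F_t=\hat h_{t-1}\otimes D_t$. Here $\hat h_{t-1}$ concatenates $h_{t-1}$ and $x_t$, and $D_t$ is a row of diagonal blocks. The algorithm maintains an unbiased estimate $G_t'=u_t\otimes A_t$ in $O(n^3)$ time and $O(n^2)$ memory. Theorems 1 and 2 of [1] give
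$$\mathrm{Var}[G_t']\le\frac{16\,C^2}{\epsilon^3(2-\epsilon)},\tag{1}$$
where $C$ is the product of uniform bounds on $\|\hat h_t\|$ and $\|D_t\|$. For fixed $\epsilon$, this is a mean variance of $O(n^{-1})$.

To state our result, let $H_{t:s}=H_t\cdots H_{s+1}$, with $H_{t:t}=I$, and let $F_{s,i}$ be the $i$-th row of $F_s$. A *term* is a pair $\alpha=(s,i)$. Its value at time $t\ge s$ is the rank-one matrix $X_{t,\alpha}=(H_{t:s}e_i)F_{s,i}$, so that
$$G_t=\sum_{s\le t}\sum_{i\le n}X_{t,(s,i)}.$$
Define
$$\gamma_{t,s}=\Big(\sum_i\|X_{t,(s,i)}\|^2\Big)^{1/2},\qquad \Gamma_t=\sum_{s\le t}\gamma_{t,s}.$$
We always have $\gamma_{t,s}\le\sigma(H_{t:s})\|F_s\|$. If $F_s$ has the Kronecker form above, its rows are orthogonal and $\gamma_{t,s}=\|H_{t:s}F_s\|$. In that case $\Gamma_t$ is the triangle-inequality bound on $\|G_t\|$.

## 4 Weighted Sampling RTRL

WS-RTRL has a sample parameter $k$ and a window length $b$. It does not need to know $\epsilon$, $C$ or any other property of the Jacobians.

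**Theorem 1.** *Let $1\le k\le n$ and $b\ge0$ be integers. For every differentiable RNN and every time $t$, the estimate $G_t'$ of WS-RTRL has the following properties.*

1. *It is unbiased: $\mathbb E[G_t']=G_t$.*
2. *If the network is $(\epsilon,C)$-contracting, then*
$$\mathrm{Var}[G_t']\le \frac{4n}{k}\cdot\frac{C^2(1-\epsilon)^{2b}}{\epsilon^2}.$$
3. *Without any assumption, with $\Lambda_t=\max_{u\le t-b}\sigma(H_{t:u})\Gamma_u$,*
$$\mathrm{Var}[G_t']\le\frac{8n}{k}\,\Lambda_t\sum_{s\le t-b}\gamma_{t,s}\,(t-s+1)^{1/k}.$$

*In the worst case, one step, including the computation of $g_tG_t'$, uses $k+b+1$ products with matrices $H_s$, at most $2k+b+1$ products with matrices $F_s$, and $O((k+b)(n+d+p))$ further operations. It stores $O((k+b)(n+d))$ numbers, apart from $\theta$, the output gradient and the workspace for one product.*

For $t\le b$ the estimate is exact, and the bound in part 3 is read as zero.

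With $k=n$ and $b=0$, part 2 replaces (1) by $4C^2/\epsilon^2$. This holds for every dense architecture, at the same asymptotic cost. With $k=b=n$, the cost keeps its order and the variance gains a factor $(1-\epsilon)^{2n}$. With $k=1$ and $b=\lceil c\ln n/(2\epsilon)\rceil$, the mean variance is $O(n^{-c})$, and the time is $O(n^2\log n)$ for fixed $c$ and $\epsilon$.

Part 3 applies when there is no contraction. Suppose only that $\sigma(H_{t:u})\le K$ and $\Gamma_u\le\Gamma$ for all $u\le t$. Then
$$\mathrm{Var}[G_t']\le 8\,(n/k)\,K\Gamma^2\,t^{1/k}.\tag{2}$$
For $k=n$, this is at most $16K\Gamma^2$ during the first $2^n$ steps. If also $\gamma_{t,s}\le C(t-s+1)^{-1-\delta}$ for some $\delta>1/k$, the sum in part 3 is bounded. The variance is then bounded uniformly over all time.

We now describe the algorithm and the ideas behind the theorem. The proofs are in the appendix.

The sample runs $b$ steps behind the network. At sample time $v=t-b$, a stored term $\alpha=(s,i)$ carries:

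- the index $i$, the pair $(x_s,h_{s-1})$ and the number $\|F_{s,i}\|$;
- the vector $y_\alpha=H_{v:s}e_i$;
- a multiplier $\mu_\alpha$.

Its *weight* is $w_\alpha=\mu_\alpha\|y_\alpha\|\|F_{s,i}\|=\mu_\alpha\|X_{v,\alpha}\|$. The long row $F_{s,i}$ is recomputed when needed and is never stored.

---

**Algorithm 1: One step of WS-RTRL**

1. Compute $h_t$. Keep the pairs $(x_s,h_{s-1})$ of the last $b+1$ steps.
2. If $v=t-b\ge1$, update the sample.
   - *Propagate.* Set $y_\alpha\leftarrow H_vy_\alpha$ for each stored term.
   - *Select rows.* Draw a uniform $k$-subset of $\{1,\dots,n\}$. For each $i$ in it, store $(v,i)$ with $y=e_i$ and $\mu=n/k$.
   - Delete all terms of weight zero.
   - *Reduce.* While more than $k+1$ terms remain, find $\tau>0$ such that the numbers $\delta_\alpha=\max(0,1-w_\alpha/\tau)$ sum to $1$. Delete one term, choosing $\alpha$ with probability $\delta_\alpha$. For each survivor, set $\mu_\alpha\leftarrow\mu_\alpha/(1-\delta_\alpha)$.
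3. Set $g\leftarrow g_t$ and $\Delta\leftarrow0$. For $s=t,\dots,\max(v,0)+1$, set $\Delta\leftarrow\Delta+gF_s$ and then $g\leftarrow gH_s$.
4. Output $\Delta+\sum_{\text{stored }\alpha=(s,i)}\mu_\alpha\,(gy_\alpha)\,F_{s,i}$.

---

The output is $g_tG_t'$, where
$$G_t'=\sum_{s=\max(v,0)+1}^{t}H_{t:s}F_s+\sum_{\text{stored }\alpha}\mu_\alpha X_{t,\alpha}.\tag{3}$$

### Theoretical motivation of the algorithm

Both random operations multiply some multipliers by a random vector, whose zero entries mark the discarded terms. Call a nonnegative random vector $\xi$ *balanced* if:

- $\mathbb E\xi_j=1$ for every $j$;
- $\mathbb E\prod_{j\in I}\xi_j\le1$ for every set $I$;
- $\sum_jw_j\xi_j$ is constant for some positive numbers $w_j$.

**Lemma 1.** *Row selection and reduction each apply a vector that is balanced conditionally on the past. The threshold $\tau$ of a reduction is unique and exceeds the smallest weight. A reduction preserves the total weight and changes the weight of each survivor from $w$ to $\max(w,\tau)$.*

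The next lemma allows the operations to be chosen adaptively. We need this because the weights depend on which terms survived earlier.

**Lemma 2.** *Start with multipliers $\mu_\alpha=1$. Repeatedly multiply some of them by a conditionally balanced vector with finitely many possible values. Each multiplier is then a martingale. After any fixed number of operations, for every set $I$ and all deterministic matrices $Y_\alpha$,*
$$\mathbb E\prod_{\alpha\in I}\mu_\alpha\le1,\qquad \mathrm{Var}\Big[\sum_\alpha\mu_\alpha Y_\alpha\Big]\le2\sum_\alpha\mathrm{Var}[\mu_\alpha]\,\|Y_\alpha\|^2.$$

It remains to control the thresholds, since a reduction never raises a weight above its threshold. Under contraction, it suffices to bound the total weight. Without contraction, we use the fact that a large threshold requires $k+1$ heavy terms at once. The product inequality of Lemma 2 makes this unlikely and gives a bound on the $k$-th moment of every threshold. Taking a maximum over the lifetime of a term then costs only the $k$-th root of its age.

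### Comparison with KF-RTRL and OK

The following examples show that the gains do not come only from a sharper analysis.

**Proposition 1.**

1. *Let $n>r$ be a power of two. There is an $(\epsilon,n)$-contracting tanh network on which every unbiased estimate $\sum_{j=1}^ru_j\otimes A_j$, in the format of KF-RTRL and OK, has mean variance at least $(1-\epsilon)^{2r}/(2n)$ at time $r+1$.*
2. *For even $n$, there is a gated network with $F_t=\hat h_{t-1}\otimes D_t$, $\sigma(H_t)\le1$, $\|F_t\|=C=n/\sqrt2$ and $\Gamma_t\le2C$, on which KF-RTRL has $\mathrm{Var}[G_t']\ge(t-1)C^2$.*

On the second network, (2) gives at most $32C^2t^{1/n}$ for $k=n$. The table compares the algorithms on dense contracting networks with fixed $\epsilon$, $r$ and $c$. Memory is counted as in Theorem 1.

| Algorithm | Time | Memory | Worst-case mean variance |
|---|---|---|---|
| UORO | $O(n^2)$ | $O(n^2)$ | $\Omega(1)$, see [1] |
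| KF-RTRL | $O(n^3)$ | $O(n^2)$ | $\Theta(n^{-1})$ |
| OK with $r$ terms | $O(n^3)$ | $O(n^2)$ | $\Omega(n^{-1})$ |
| WS-RTRL, $k=b=n$ | $O(n^3)$ | $O(n^2)$ | $O(n^{-1}(1-\epsilon)^{2n})$ |
| WS-RTRL, $k=1$, $b=\Theta(\log n)$ | $O(n^2\log n)$ | $O(n\log n)$ | $O(n^{-c})$ |

One difference matters if $\theta$ is updated during the run. Products with past Jacobians then require $O(k+b)$ copies of past parameters. Using the current parameters instead introduces a staleness error, which we do not analyze. For the networks of [1] and $b=0$, no copies are needed: a term can store $\hat h_{s-1}$ and one row of $D_s$.

## 5 Optimality

We consider algorithms with black-box access to the recurrent Jacobians. At the start of step $t$, the algorithm receives $F_t$ and $g_t$. It may then adaptively request products $H_sy$ or $y^\top H_s$, for any $s\le t$. Finally, it outputs a vector $\Delta_t$. Memory and all other computation are free.

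The algorithm is *unbiased* if $\mathbb E\Delta_t=g_tG_t$ on every instance. Its *error* on a class of networks is the supremum of $\mathbb E\|\Delta_t-g_tG_t\|^2$ over the class and over $t$. Here $g_t$ is a uniform sign vector and the earlier loss gradients are zero. If $\Delta_t=g_tG_t'$ with $G_t'$ unbiased and independent of $g_t$, this expectation equals $\mathrm{Var}[G_t']$.

The model includes UORO, KF-RTRL, OK and WS-RTRL. The last uses $k+b+1$ products per step. Exact RTRL needs only $n$ products in this model, because they reveal $H_t$.

**Theorem 2.** *Let $p\ge n$, and let $q\ge1$ be an integer.*

1. *On $(\epsilon,C)$-contracting networks, every unbiased algorithm with at most $q$ products per step has error at least*
$$\Big(\frac{nm}{q(q+m)}-1\Big)\frac{C^2(1-\epsilon)^{2(q+m)}}{\epsilon^2}\qquad\text{for every integer }m\ge1.$$
2. *On networks with $\sigma(H_t)\le1$ and $\Gamma_t\le C$, every such algorithm has error at least $(n/(2q)-1)C^2$, already at time $2q+1$.*
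3. *Suppose that only the expected number of products in each step is limited to $q$. Put $\ell=\min(n,1/\epsilon)$ and assume $2\le q\le\ell/6$. The smallest error of an unbiased algorithm on $(\epsilon,C)$-contracting networks is then $\Theta(C^2\ell/(q\epsilon^2))$, with absolute constants.*

Part 2 matches (2) for $K=1$ and $2\le q\le n/4$, on horizons from $2q+1$ to $2^{O(q)}$. Part 3 shows that for $1/\epsilon\ge n$, WS-RTRL is optimal even among algorithms limited only in expectation. Part 1 gives the full worst-case trade-off.

**Corollary 1.** *For $V>0$, let $q^*$ be the least $q\ge1$ for which an unbiased algorithm with at most $q$ products per step has error at most $V$ on $(\epsilon,C)$-contracting networks. Let $\kappa$ be the least positive integer with*
$$\frac n\kappa\cdot\frac{C^2(1-\epsilon)^{2\kappa}}{\epsilon^2}\le V.$$
*Then*
$$\tfrac14\min(n,\kappa)\le q^*\le6\min(n,\kappa).$$
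*The upper bound is attained by WS-RTRL when $4\kappa\le n$, and by exact RTRL otherwise. For fixed $\epsilon$ and $V=C^2$, which is the order of (1),*
$$q^*=(1+o(1))\,\frac{\ln n}{2\ln(1/(1-\epsilon))}\qquad(n\to\infty).$$

Thus $\Theta(\log n)$ products per step are necessary and sufficient for the accuracy that KF-RTRL obtains with $\Theta(n)$. These are bounds on black-box access. They are not arithmetic lower bounds for a particular architecture whose weights the algorithm can read.

## 6 Conclusion

WS-RTRL extends the guarantee of KF-RTRL to all differentiable architectures and to dynamics that do not contract. On contracting networks, it gives exponentially smaller variance at the same cost, or the same variance in nearly quadratic time. Its trade-off between products and variance is optimal up to constant factors.

We do not know whether the age factor in Theorem 1(3) can be removed when $k$ is fixed. It also remains to analyze the algorithm together with parameter updates, and to test it in practice.

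## References

[1] A. Mujika, F. Meier, A. Steger. Approximating real-time recurrent learning with random Kronecker factors. NeurIPS 2018. arXiv:1805.10842.

[2] R. Williams, D. Zipser. A learning algorithm for continually running fully recurrent neural networks. Neural Computation, 1989.

[3] R. Williams, J. Peng. An efficient gradient-based algorithm for on-line training of recurrent network trajectories. Neural Computation, 1990.

[4] Y. Ollivier, C. Tallec, G. Charpiat. Training recurrent networks online without backtracking. arXiv:1507.07680.

[5] C. Tallec, Y. Ollivier. Unbiased online recurrent optimization. arXiv:1702.05043.

[6] F. Benzing, M. Gauy, A. Mujika, A. Martinsson, A. Steger. Optimal Kronecker-sum approximation of real time recurrent learning. ICML 2019. arXiv:1902.03993.

[7] T. Cooijmans, J. Martens. On the variance of unbiased online recurrent optimization. arXiv:1902.02405.

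[8] O. Marschall, K. Cho, C. Savin. A unified framework of online learning algorithms for training recurrent neural networks. arXiv:1907.02649.

[9] J. Schmidhuber. A fixed size storage $O(n^3)$ time complexity learning algorithm for fully recurrent continually running networks. Neural Computation, 1992.

[10] C. Tallec, Y. Ollivier. Unbiasing truncated backpropagation through time. arXiv:1705.08209.

[11] A. Beatson, R. Adams. Efficient optimization of loops and limits with randomized telescoping sums. ICML 2019.

[12] D. Oktay, N. McGreivy, J. Aduol, A. Beatson, R. Adams. Randomized automatic differentiation. ICLR 2021.

[13] W. Li et al. UIO-LLMs: Unbiased incremental optimization for long-context LLMs. arXiv:2406.18173.

[14] M. T. Chao. A general purpose unequal probability sampling plan. Biometrika, 1982.

[15] E. Cohen, N. Duffield, H. Kaplan, C. Lund, M. Thorup. Stream sampling for variance-optimal estimation of subset sums. SODA 2009. arXiv:0803.0473.

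[16] P. Fearnhead, P. Clifford. On-line inference for hidden Markov models via particle filters. J. Royal Statistical Society B, 2003.

[17] B. Hentschel, P. Haas, Y. Tian. Temporally-biased sampling for online model management. arXiv:1801.09709.

[18] Y. M. Lu. Householder Dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. arXiv:2101.07464.

[19] M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

## A Appendix

### A.1 Basic notation

We write $\rho=1-\epsilon$ and $a_{t,\alpha}=\|X_{t,\alpha}\|$, and use $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. For $\alpha=(s,i)$ and $s\le u\le t$, we have $X_{t,\alpha}=H_{t:u}X_{u,\alpha}$. This identity and Cauchy–Schwarz give
$$a_{t,\alpha}\le\sigma(H_{t:u})\,a_{u,\alpha},\qquad \sum_{i=1}^n a_{t,(s,i)}\le\sqrt n\,\gamma_{t,s}.\tag{4}$$

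### A.2 Proof of Lemma 1

Row selection applies $\xi_i=(n/k)\mathbf 1[i\text{ is selected}]$. These variables have mean $1$ and sum $n$. A set $I$ with $|I|\le k$ is selected with probability
$$\prod_{j=0}^{|I|-1}\frac{k-j}{n-j}\le(k/n)^{|I|},$$
and a larger set is never selected. Hence $\xi$ is balanced.

For a reduction, consider the continuous function $\tau\mapsto\sum_j\max(0,1-w_j/\tau)$. It vanishes up to $\min_jw_j$ and increases strictly afterwards. Its limit is the number of terms, which is at least $3$. So it takes the value $1$ exactly once, at some $\tau>\min_jw_j$.

The reduction applies $\xi_j=\mathbf 1[j\text{ survives}]/(1-\delta_j)$, which has mean $1$. Exactly one term is deleted, so all of $I$ survives with probability
$$1-\sum_{j\in I}\delta_j\le\prod_{j\in I}(1-\delta_j).$$
This gives the product inequality.

A survivor has weight $w_j/(1-\delta_j)=\max(w_j,\tau)$. The deleted term has $w_j<\tau$. Therefore
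$$\sum_jw_j\xi_j=\sum_j\max(w_j,\tau)-\tau.$$
This quantity is constant, so it equals its mean $\sum_jw_j$. ∎

### A.3 Proof of Lemma 2

The martingale property and the product inequality follow by conditioning on the past at each operation.

For the variance, first consider one balanced vector $\xi$, and put $c_{ij}=\mathrm{Cov}(\xi_i,\xi_j)$. We have $c_{ij}\le0$ for $i\ne j$. Since $\sum_jw_j\xi_j$ is constant, $\sum_{j\ne i}|c_{ij}|w_j=c_{ii}w_i$. Also,
$$2|\langle Y_i,Y_j\rangle|\le\frac{w_j}{w_i}\|Y_i\|^2+\frac{w_i}{w_j}\|Y_j\|^2.$$
It follows that
$$\mathrm{Var}\Big[\sum_i\xi_iY_i\Big]\le\sum_i\Big(c_{ii}+\sum_{j\ne i}|c_{ij}|\frac{w_j}{w_i}\Big)\|Y_i\|^2=2\sum_ic_{ii}\|Y_i\|^2.\tag{5}$$

Now use induction on the number of operations. Initially both sides of the claimed inequality vanish. Suppose an operation changes $\mu$ to $\mu'$. Apply (5), conditionally on the past, to the matrices $\mu_\alpha Y_\alpha$. The law of total variance gives
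$$\mathrm{Var}\Big[\sum_\alpha\mu'_\alpha Y_\alpha\Big]\le2\sum_\alpha\Big(\mathrm{Var}[\mu_\alpha]+\mathbb E\,\mathrm{Var}[\mu'_\alpha\mid\text{past}]\Big)\|Y_\alpha\|^2.$$
The expression in parentheses equals $\mathrm{Var}[\mu'_\alpha]$. ∎

### A.4 Proof of Theorem 1

The estimate is exact for $t\le b$, so fix $v=t-b\ge1$. We consider all terms $(s,i)$ with $s\le v$.

Give each term the multiplier $1$ until its row selection. A term that is not selected, or is deleted by a reduction, receives multiplier $0$. A term deleted because its value is zero keeps its multiplier. Its value remains zero at all later times.

Let $\mu_\alpha^{(u)}$ be the multiplier at the end of sample step $u$, and put $\mu_\alpha=\mu_\alpha^{(v)}$. Each step has at most $k$ reductions. After padding with trivial operations, Lemma 2 applies at the end of every step.

By (3),
$$G_t'-G_t=\sum_\alpha(\mu_\alpha-1)X_{t,\alpha}.$$
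Since $\mathbb E\mu_\alpha=1$, this proves part 1. Lemma 2 also gives
$$\mathrm{Var}[G_t']\le2\sum_\alpha\mathbb E[\mu_\alpha^2]\,a_{t,\alpha}^2.\tag{6}$$

Let $\tau_u$ be the last threshold of sample step $u$, or $0$ if that step has no reduction. If $\tau_u>0$, the step ends with $k+1$ terms, each of weight at least $\tau_u$. Put
$$M_s=\max_{s\le u\le v}\sigma(H_{t:u})\,\tau_u.$$
We use two claims, which are proved at the end of this subsection.

**Claim 1.** *For $\alpha=(s,i)$, we have $\mu_\alpha a_{t,\alpha}\le(n/k)\,a_{t,\alpha}+M_s$.*

**Claim 2.** *For every $\alpha$ and every $u\le v$, we have $\mathbb E[\mu_\alpha\tau_u^k]\le(e\sqrt n\,\Gamma_u/k)^k$.*

Multiply Claim 1 by $\mu_\alpha a_{t,\alpha}$ and substitute into (6). This yields
$$\mathrm{Var}[G_t']\le\frac{2n}{k}\sum_{s\le v}\gamma_{t,s}^2+2\sum_{\alpha=(s,i)}a_{t,\alpha}\,\mathbb E[\mu_\alpha M_s].\tag{7}$$

*Proof of part 2.* Let $Z_u$ be the total weight at the end of sample step $u$. Let $B_u=(n/k)\sum_{i\text{ selected}}\|F_{u,i}\|$ be the weight inserted in that step. Reductions preserve total weight, so $Z_u\le\rho Z_{u-1}+B_u$.

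Put $S=\sum_{s\le v}\rho^{t-s}B_s$. Then $\rho^{t-u}Z_u\le S$ for every $u\le v$. Since $\tau_u\le Z_u/k$, we obtain
$$M_s\le S/k,\qquad\sum_\alpha\mu_\alpha a_{t,\alpha}\le\rho^bZ_v\le S.$$
The second term of (7) is therefore at most $2\,\mathbb E[S^2]/k$.

By Cauchy–Schwarz,
$$\mathbb E[B_s^2]\le\frac{n^2}{k}\,\mathbb E\sum_{i\text{ selected}}\|F_{s,i}\|^2=n\|F_s\|^2\le nC^2.$$
Minkowski's inequality now gives $\mathbb E[S^2]\le nC^2\rho^{2b}/\epsilon^2$.

For the first term of (7), the bound $\gamma_{t,s}\le C\rho^{t-s}$ gives $\sum_{s\le v}\gamma_{t,s}^2\le C^2\rho^{2b}/\epsilon^2$. Adding the two contributions proves part 2.

*Proof of part 3.* We have $\mu_\alpha\ge0$ and $\mathbb E\mu_\alpha=1$. Hölder's inequality and Claim 2 give
$$\mathbb E[\mu_\alpha M_s]\le\Big(\sum_{u=s}^v\sigma(H_{t:u})^k\,\mathbb E[\mu_\alpha\tau_u^k]\Big)^{1/k}\le\frac{e\sqrt n}{k}\,\Lambda_t\,(t-s+1)^{1/k}.$$
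By (4), the second term of (7) is at most
$$\frac{2en}{k}\,\Lambda_t\sum_{s\le v}\gamma_{t,s}(t-s+1)^{1/k}.$$
For the first term, use $\gamma_{t,s}\le\sigma(H_{t:s})\gamma_{s,s}\le\sigma(H_{t:s})\Gamma_s\le\Lambda_t$. Since $2+2e<8$, part 3 follows.

*Cost.* Propagation uses at most $k+1$ products with $H_v$, and the backward pass uses at most $b$ products with matrices $H_s$. Products with matrices $F_s$ are needed for the $k$ new row norms, the $b$ backward steps and the $k+1$ output terms.

The map $w\mapsto\max(w,\tau)$ preserves order. After one sort, each reduction therefore needs only a linear scan. All reductions of a step take $O(k^2)\le O(kn)$ operations. At most $2k+1$ terms and $b+1$ input-state pairs are stored at once, each in $O(n+d)$ numbers.

*Proof of Claim 1.* The claim is immediate if $\mu_\alpha a_{t,\alpha}=0$. It is also immediate if no reduction ever increased the multiplier, because then $\mu_\alpha\le n/k$. Otherwise, let $u\in[s,v]$ be the last step in which a reduction increased it.

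After a reduction with threshold $\tau$, all weights are at least $\tau$. By Lemma 1, the next threshold in the same step is larger. Hence a surviving term that has been raised to one threshold is raised to every later threshold of that step. In particular, $\mu_\alpha^{(u)}a_{u,\alpha}=\tau_u$.

The multiplier does not change after step $u$. By (4), $\mu_\alpha a_{t,\alpha}\le\sigma(H_{t:u})\tau_u\le M_s$.

*Proof of Claim 2.* If $\tau_u>0$, at least $k$ terms other than $\alpha$ have weight at least $\tau_u$ at the end of step $u$. In all cases, therefore,
$$\tau_u^k\le\sum_I\prod_{\beta\in I}\mu_\beta^{(u)}a_{u,\beta},$$
where $I$ ranges over the $k$-sets of terms that were created by time $u$ and differ from $\alpha$.

The martingale property gives $\mathbb E[\mu_\alpha\tau_u^k]=\mathbb E[\mu_\alpha^{(u)}\tau_u^k]$. Apply the product inequality of Lemma 2 to each set $I\cup\{\alpha\}$. We get
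$$\mathbb E[\mu_\alpha\tau_u^k]\le\sum_I\prod_{\beta\in I}a_{u,\beta}\le\frac1{k!}\Big(\sum_\beta a_{u,\beta}\Big)^k\le\frac{(\sqrt n\,\Gamma_u)^k}{k!}.$$
Finally, $k!\ge(k/e)^k$. ∎

### A.5 Proof of Theorem 2

The hard instance first accumulates a large gradient and then passes it through more random rotations than the algorithm can query in one step.

Take $p=n$; any further parameters can be left unused. Fix integers $N,J\ge1$ and a number $0<\rho\le1$. Let $Q_1,\dots,Q_J$ be independent Haar orthogonal matrices. Set
$$H_s=\rho I,\quad F_s=\frac C{\sqrt n}I\quad(1\le s\le N),\qquad H_{N+i}=\rho Q_i,\quad F_{N+i}=0\quad(1\le i\le J).$$
Let all later Jacobians be zero. These are the Jacobians of the RNN $h_s=H_sh_{s-1}+F_s\theta$ with input $x_s=s$. At time $t=N+J$,
$$G_t=\lambda\,Q_J\cdots Q_1,\qquad\lambda=\rho^J\frac C{\sqrt n}\sum_{j=0}^{N-1}\rho^j.$$

Let $g=g_t$ and $Y=gQ_J\cdots Q_1$, so that $\|Y\|^2=n$. Let $\mathcal T$ consist of the algorithm's random seed, the vector $g$, and all requests and answers up to the end of step $t$. Put $\bar Y=\mathbb E[Y\mid\mathcal T]$ and $\eta=\mathbb E\|\bar Y\|^2$.

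We may assume that the error is finite. The output $\Delta_t$ is determined by $\mathcal T$. Its mean, given $g$ and the $Q_i$, is $\lambda Y$. Hence
$$\lambda n=\mathbb E\langle\Delta_t,Y\rangle=\mathbb E\langle\Delta_t,\bar Y\rangle\le\sqrt{\eta\;\mathbb E\|\Delta_t\|^2},$$
and so
$$\mathbb E\|\Delta_t-\lambda Y\|^2=\mathbb E\|\Delta_t\|^2-\lambda^2n\ge\lambda^2n\,(n/\eta-1).\tag{8}$$
The left side is an average over instances, so it is at most the algorithm's error.

**Claim 3.** *Suppose each step uses at most $q$ products in expectation. Let $1\le m\le J$, and let $E$ be the event that step $t$ uses more than $J-m$ products. Then*
$$\eta\le qJ/m+n\Pr[E].$$

We first deduce the theorem.

*Proof of part 1.* Take $\rho=1-\epsilon$ and $J=q+m$. Then $E$ is empty and $\eta\le q(q+m)/m$. Substitute this into (8). As $N\to\infty$, we have $\lambda^2n\to C^2\rho^{2J}/\epsilon^2$, which gives the bound.

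*Proof of part 2.* Take $\rho=1$, $N=1$, $J=2q$ and $m=q$. Then $\Gamma_s\le C$ for all $s$, $\lambda^2n=C^2$ and $\eta\le2q$. Apply (8).

*Proof of part 3.* The assumptions imply $\epsilon\le1/2$. Take $\rho=1-\epsilon$, $m=\lceil1/\epsilon\rceil$ and $J=2m$. Markov's inequality gives $\Pr[E]\le q\epsilon$. Therefore
$$\eta\le2q+nq\epsilon\le3nq/\ell,\qquad n/\eta-1\ge\frac{\ell}{3q}-1\ge\frac{\ell}{6q}.$$
Also, $\rho\ge4^{-\epsilon}$ and $\epsilon m\le3/2$, so $\rho^{2J}\ge4^{-6}$. Letting $N\to\infty$ in (8) proves the lower bound.

If $\ell=n$, the upper bound is Theorem 1(2) with $k=q-1$ and $b=0$. If $\ell=1/\epsilon$, use randomized truncation in the manner of [10, 11]. Draw an integer $L\ge0$ with $\Pr[L>j]=q\epsilon\rho^j$ for $j\ge0$, and evaluate $g_tG_t'$ by backpropagation for
$$G_t'=\sum_{0\le j<\min(L,t)}\frac{H_{t:t-j}F_{t-j}}{q\epsilon\rho^j}.$$
This estimate is unbiased and needs at most $L$ products, where $\mathbb EL=q$. We have $\|G_t'\|\le CL/(q\epsilon)$ and
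$$\mathbb E[L^2]=\sum_{j\ge0}(2j+1)\,q\epsilon\rho^j\le2q/\epsilon.$$
Its variance is thus at most $2C^2/(q\epsilon^3)$.

*Proof of Claim 3.* We begin with the conditional law of the matrices. A request to $Q_i$ reveals a pair $(y,Q_iy)$ or $(Q_i^\top y,y)$. Let $U_i'$ be the span of the first components of the revealed pairs, and $U_i$ the span of the second components. The answers determine the restriction $Q_i:U_i'\to U_i$.

Conditionally on the seed, $g$ and the answers, the remaining restrictions $Q_i:(U_i')^\perp\to U_i^\perp$ are independent uniform isometries. This follows by induction on the requests:

- After subtracting its known component, a new request to $Q_i$ is either zero or a multiple of a unit vector $y\in(U_i')^\perp$. The vector is determined by the information already available.
- The law of the unknown isometry is invariant under right multiplication by orthogonal maps that fix $y$. Given the image of $y$, its restriction to the complement of $y$ is therefore uniform.
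- The other matrices are unaffected, by conditional independence. Requests to $Q_i^\top$ are symmetric.

The decision to stop depends only on the available information, so this description also holds given $\mathcal T$.

Let $P_i$ be the orthogonal projection onto $U_i$ at the end of step $t$. A uniform isometry has mean zero. Hence
$$\bar Q_i:=\mathbb E[Q_i\mid\mathcal T]=P_iQ_i,\qquad\bar Y=g\,\bar Q_J\cdots\bar Q_1.$$

Let $P_i^0$ be the corresponding projection at the end of step $t-1$, and put $z_i=gQ_J\cdots Q_{i+1}$. If step $t$ makes no request to $Q_i$, then $P_i=P_i^0$. Since every $\bar Q_j$ has spectral norm at most $1$, in that case
$$\|\bar Y\|^2\le\|g\,\bar Q_J\cdots\bar Q_{i+1}P_i^0\|^2=\big\|\mathbb E[z_iP_i^0\mid\mathcal T]\big\|^2\le\mathbb E\big[\|z_iP_i^0\|^2\mid\mathcal T\big].$$
Outside $E$, this applies to at least $m$ indices $i$. On $E$, we use $\|\bar Y\|^2\le n$. Therefore
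$$\eta\le n\Pr[E]+\frac1m\sum_{i=1}^J\mathbb E\|z_iP_i^0\|^2.$$

The vector $g$ is independent of all the $Q_j$ and $P_j^0$ jointly, and $\mathbb E[g^\top g]=I$. It follows that $\mathbb E\|z_iP_i^0\|^2=\mathbb E\,\mathrm{rank}\,P_i^0$. The sum of these ranks is at most the number of requests in steps $N+1,\dots,t-1$. Its expectation is at most $qJ$. ∎

### A.6 Proof of Corollary 1

If $4\kappa\le n$, apply Theorem 1(2) with $k=4\kappa$ and $b=\kappa$. The error is at most $V$, and the number of products is $5\kappa+1\le6\kappa$. Otherwise, exact RTRL uses $n\le4\min(n,\kappa)$ products.

For the lower bound, we may assume $q=q^*\le n/4$. Theorem 2(1) with $m=q$ gives
$$V\ge\frac n{4q}\cdot\frac{C^2\rho^{4q}}{\epsilon^2}\ge\frac n{4q}\cdot\frac{C^2\rho^{8q}}{\epsilon^2}.$$
By the definition of $\kappa$, this implies $\kappa\le4q$.

Now fix $\epsilon$ and let $V=C^2$. Theorem 1(2) with $k=1$ gives
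$$q^*\le\frac{\ln(4n/\epsilon^2)}{2\ln(1/\rho)}+3.$$
In particular, $q^*=O(\log n)$. Theorem 2(1) with $m=1$ then gives $\rho^{-2q^*}=\Omega(n/\log^2n)$. Taking logarithms completes the proof. ∎

### A.7 Variance of KF-RTRL and OK

*Proof of Proposition 1(1).* Take a tanh network with $n$ inputs, zero input weights and $h_0=0$. Then $h_t=0$ and $D_t=I$ for all $t$. Choose the recurrent weights so that $H_t=\rho R$, where $R$ is the cyclic shift. Use sign vectors as inputs, with $x_1,\dots,x_{r+1}$ pairwise orthogonal. Then $\|F_t\|=n$ and
$$G_{r+1}=\sum_{j=0}^r\rho^j\,(0,x_{r+1-j})\otimes R^j.$$
The vectors $(0,x_{r+1-j})$ are orthogonal and have norm $\sqrt n$. The same holds for the matrices $R^j$.

Rearrange entries so that $u\otimes A$ becomes $u^\top\mathrm{vec}(A)^\top$. This preserves the Frobenius norm and turns $G_{r+1}$ into a matrix whose nonzero singular values are $n\rho^j$, for $0\le j\le r$. A sum of $r$ Kronecker products becomes a matrix of rank at most $r$. By the Eckart–Young theorem, its squared distance from $G_{r+1}$ is at least $n^2\rho^{2r}$. Divide by the $2n^3$ entries. ∎

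*Proof of Proposition 1(2).* Let $\phi$ be a smooth gate that equals $0$ on $(-\infty,-1/2]$ and $1$ on $[1/2,\infty)$. Consider the highway cell
$$(h_t)_j=(1-\phi(z_j^1))(h_{t-1})_j+\phi(z_j^1)\tanh(z_j^2),\qquad z^a=\hat h_{t-1}W^a.$$
Take $W^2=0$ and $h_0=0$, so the state is always zero. Use sign vectors $x_1\perp x_2=x_3=\cdots$ in $\mathbb R^n$.

Choose $W^1$ so that, at time $1$, $z^1$ equals $+1$ on the first $n/2$ units and $-1$ on the others. At all later times, let it have the opposite signs. Let $P$ be the projection onto the first $n/2$ coordinates. Then
$$D_1=(0\mid P),\qquad H_1=I-P,\qquad D_t=(0\mid I-P),\quad H_t=P\quad(t\ge2).$$
Thus $\|F_t\|=C$ and $\sigma(H_t)=1$. Only times $1$ and $t$ contribute to $\Gamma_t$, so $\Gamma_t\le2C$. Moreover, $PG_t=F_1$ for all $t\ge1$.

KF-RTRL starts with $G_1'=F_1$. For $t\ge2$, it draws independent signs $c_1,c_2$ and sets
$$u_t=c_1p_1u_{t-1}+c_2p_2\hat h_{t-1},\qquad A_t=\frac{c_1}{p_1}PA_{t-1}+\frac{c_2}{p_2}D_t,$$
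where
$$p_1^2=\frac{\|PA_{t-1}\|}{\|u_{t-1}\|},\qquad p_2^2=\frac{\|D_t\|}{\|\hat h_{t-1}\|}.$$
These numbers are well defined and positive. Indeed, $PA_t$ is always a nonzero multiple of $D_1$, and $u_t$ always has a nonzero component along $(0,x_1)$.

Since $PD_t=0$,
$$PG_t'=PG_{t-1}'+c_1c_2\,\frac{p_2}{p_1}\,\hat h_{t-1}\otimes PA_{t-1}.$$
The last summand has conditional mean zero. Its squared norm is
$$\|D_t\|\,\|\hat h_{t-1}\|\,\|u_{t-1}\|\,\|PA_{t-1}\|=C\,\|PG_{t-1}'\|.$$
By unbiasedness and Jensen's inequality, $\mathbb E\|PG_{t-1}'\|\ge\|PG_{t-1}\|=C$. Each step therefore increases $\mathrm{Var}[PG_t']$ by at least $C^2$, and
$$\mathrm{Var}[G_t']\ge\mathrm{Var}[PG_t']\ge(t-1)C^2.\qquad∎$$
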